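# Sharp moderate deviations for the log-concave MLE and convex least squares estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise tail probabilities of the univariate log-concave maximum likelihood estimator and of the least squares estimators of a convex density and a convex regression function (equally spaced design, i.i.d. errors with an exponential moment). At a point where the underlying convex function has a continuous positive second derivative, we prove a functional moderate deviation principle in the whole moderate range. We also determine the logarithmic tails of the limit law, the second derivative of the invelope process at zero: they are $-(4\sqrt3/45)x^{5/2}$ on the right and $-(\sqrt6/45)x^{5/2}$ on the left. If the second derivative is also Lipschitz at the point, the ratio of the true tail to the limiting tail tends to one for $x=o(n^{1/15})$, and the Kolmogorov distance is $O(n^{-1/5}(\log n)^{6/5})$. Under this assumption, no estimator can improve that range or that power of $n$. A Cramér-type theorem also holds for a self-normalized statistic with no tuning parameter. The proofs rest on a maximum principle that replaces the switching relation of monotone estimation.

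## 1. Introduction

The maximum likelihood estimator (MLE) of a monotone density converges at rate $n^{1/3}$ to Chernoff's distribution [Prakasa Rao (1969)], whose tails were found by Groeneboom (1989). Dümbgen, Wellner and Wolff (2016) proved a law of the iterated logarithm for this estimator. Gao, Xiong and Zhao (2018) studied self-normalized Cramér-type moderate deviations for monotone estimators by strong approximation, and applied them to tests and confidence intervals. Han and Kato (2022) obtained Berry–Esseen bounds for isotonic regression. All of these works use the switching relation or the equivalent max–min formula.

Estimators based on convexity have no such formula. Mammen (1991) found their pointwise rate $n^{2/5}$ in regression. Groeneboom, Jongbloed and Wellner (2001a, 2001b) identified the limit through an implicitly defined process, the invelope of integrated Brownian motion plus $t^4$. Balabdaoui, Rufibach and Wellner (2009) showed that the log-concave MLE has the same limit. Recently, Deng, Han and Sen (2023) constructed pivotal confidence intervals in these models. They proved a nonsharp tail bound for the invelope and posed its optimal tail behavior as an open question. To our knowledge, no moderate deviation theorem and no rate of convergence to the limit law have been available.

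In this paper we treat these problems at a point of positive curvature.

- We prove a functional moderate deviation principle (MDP). It gives the tail exponents and their exact constants for the value, the slope and the minimizer, both for the estimators and for the invelope. This answers the question of Deng, Han and Sen in the case of positive curvature.
- If the second derivative is $\alpha$-Hölder at the point, $0<\alpha\le1$, we prove a Cramér-type theorem for the value in the range $x=o(n^{2\alpha/(25+5\alpha)})$. We show that this range is optimal.
- Under the same condition, we prove a Cramér-type theorem for a self-normalized statistic that needs no estimate of the second derivative.

The main tool is deterministic. If two convex fits differ by $m$ at some point, then, up to the discrepancy between their data, they differ by at least $2m$ at a nearby point (Lemma 5.1). This is a local, nonlinear counterpart of Ciesielski's (1963) sup-norm bound for the projection onto linear splines; see Wang and Shen (2013) for a global Lipschitz property of convex spline estimators. The form proved here allows rough perturbations and infinitely many knots.

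Section 2 states the results. Section 3 derives them from a strong approximation and from two properties of the invelope. Section 4 gives applications, and Section 5 proves the two theorems used in Section 3.

## 2. Main results

### 2.1. The models and the limit process

In each model, $g_0$ is an unknown convex function, $t_0$ is a fixed interior point of its domain, and $\hat g_n$ is a convex estimator, equal to $+\infty$ outside its domain.

**Model 1 (log-concave density).** The observations are i.i.d. with log-concave density $f_0=e^{-g_0}$ on $\mathbb R$, and $\hat f_n=e^{-\hat g_n}$ is the log-concave MLE. Put $\sigma_0^2=1/f_0(t_0)$ and $\hat\sigma_n^2=1/\hat f_n(t_0)$.

**Model 2 (convex density).** The observations are i.i.d. with bounded convex decreasing density $f_0=g_0$ on $[0,\infty)$, and $\hat f_n=\hat g_n$ is the least squares estimator of Groeneboom, Jongbloed and Wellner (2001b). Put $\sigma_0^2=f_0(t_0)$ and $\hat\sigma_n^2=\hat f_n(t_0)$.

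**Model 3 (convex regression).** We observe $Y_i=g_0(i/n)+\varepsilon_i$, $1\le i\le n$, with $g_0$ convex on $[0,1]$. The errors are i.i.d. with mean zero, variance $\sigma_0^2>0$ and $Ee^{c|\varepsilon_1|}<\infty$ for some $c>0$. The estimator $\hat g_n$ is the linearly interpolated convex least squares fit. Put $\hat\sigma_n^2=\sum_{i<n}(Y_{i+1}-Y_i)^2/(2n-2)$.

**Assumption (A1).** The function $g_0$ is twice continuously differentiable near $t_0$, and $g_0''(t_0)>0$.

Let $W$ be a two-sided Wiener process with $W(0)=0$, and put $\mathbb Y(t)=\int_0^tW(s)\,ds+t^4$. By Theorem 2.1 of Groeneboom, Jongbloed and Wellner (2001a), there is an almost surely unique process $\mathbb H\ge\mathbb Y$, the invelope, such that $\mathbb H''$ is convex and $\int(\mathbb H-\mathbb Y)\,d\mathbb H'''=0$. Write
$$G=\mathbb H'',\qquad Z=G(0),\qquad g_*(t)=12t^2 .$$

Set $b=g_0''(t_0)/24$ and $\lambda_n=(\sigma_0^2/(b^2n))^{1/5}$, and define
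$$Z_n=\frac{\hat g_n(t_0)-g_0(t_0)}{b\lambda_n^2},\qquad G_n(t)=\frac{\hat g_n(t_0+\lambda_nt)-g_0(t_0)-g_0'(t_0)\lambda_nt}{b\lambda_n^2}.$$
The second formula is used when $t_0+\lambda_nt$ lies in a small fixed interval $J=[t_0-\delta_0,t_0+\delta_0]$, and $G_n$ is continued affinely beyond it. The event that $\hat g_n$ is not finite on $J$ has probability $O(e^{-cn})$, and conventions on that event do not affect any result.

Let $\mathcal K$ be the space of convex functions $\mathbb R\to\mathbb R$ with locally uniform convergence. We write
$$\|g\|_r=\sup_{|t|\le r}|g(t)|,\qquad g^\ell(t)=\ell^{-2}g(\ell t).$$
The positive constants $c,C$ may depend on the model and may change from line to line. The sample size is always assumed large.

### 2.2. Moderate deviation principles

**Theorem 2.1.** *Assume (A1) in any of Models 1–3. Let $\ell_n\to\infty$ with $\ell_n=o(n^{1/5})$. Then $G_n^{\ell_n}$ satisfies the large deviation principle (LDP) in $\mathcal K$ with speed $\ell_n^5$ and good rate function*
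$$I(g)=\frac12\int_{\mathbb R}(g-g_*)^2\,dt .$$

The resulting variational problems can be solved explicitly. Put
$$c_+=\frac{4\sqrt3}{45},\qquad c_-=\frac{\sqrt6}{45},\qquad c_1=\frac{3+2\sqrt3}{15\cdot12^5}.$$

**Theorem 2.2.** (i) *As $x\to\infty$,*
$$\log P(\pm Z>x)\sim-c_\pm x^{5/2},\qquad \log P(\pm G'(0)>x)\sim-c_1x^5,$$
$$\log P(\pm\operatorname{argmin}G>x)\sim-c_1(24x)^5 .$$

(ii) *Assume (A1) in any of Models 1–3, and let $x=x_n\to\infty$. The first relation holds for $Z_n$ if $x_n=o(n^{2/5})$. If $x_n=o(n^{1/5})$, the second holds for either one-sided derivative $G_n'(0)$. If in addition $g_0'(t_0)=0$, the third holds for $(\hat m_n-t_0)/\lambda_n$, where $\hat m_n$ is a minimizer of $\hat g_n$.*

In Model 1, $\hat m_n$ is the estimated mode. Since $c_+=2\sqrt2\,c_-$, the log-concave MLE is far more likely to overshoot the density by a large amount than to undershoot it.

### 2.3. Cramér-type moderate deviations

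For the ratio of tail probabilities we need a modulus of continuity.

**Assumption (A2).** For some $\alpha\in(0,1]$, $|g_0''(t)-g_0''(t_0)|=O(|t-t_0|^\alpha)$ as $t\to t_0$.

**Theorem 2.3.** *Assume (A1) and (A2) in any of Models 1–3. Uniformly for $0\le x\le n^{2\alpha/(25+5\alpha)}$,*
$$\frac{P(\pm Z_n>x)}{P(\pm Z>x)}=1+O\left(\frac{(x^{5/2}+\log n)^{1+\alpha/5}}{n^{\alpha/5}}\right).\tag{2.1}$$
*In particular, the ratio tends to one uniformly in any range $0\le x\le o(n^{2\alpha/(25+5\alpha)})$. Moreover,*
$$\sup_{x\in\mathbb R}|P(Z_n\le x)-P(Z\le x)|=O\big(n^{-\alpha/5}(\log n)^{1+\alpha/5}\big).\tag{2.2}$$

The normalization of $Z_n$ involves $g_0''(t_0)$. To remove it, put
$$S_n(h)=\hat g_n(t_0+h)+\hat g_n(t_0-h)-2\hat g_n(t_0),$$
which is nondecreasing in $h\ge0$. With $\sup\emptyset=0$, define
$$\hat h_n=\sup\{h>0:S_n(h)<|\hat g_n(t_0)-g_0(t_0)|\},\qquad T_n=\frac{\sqrt{n\hat h_n}\,(\hat g_n(t_0)-g_0(t_0))}{\hat\sigma_n}.$$
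The only unknown in $T_n$ is $g_0(t_0)$. The statistic resembles the pivot of Deng, Han and Sen (2023), who use the length of a linear piece of $\hat g_n$ in place of $\hat h_n$. Choosing a scale from differences that convexity makes monotone also appears in Cai, Low and Xia (2013).

For $g\in\mathcal K$, put $S_g(h)=g(h)+g(-h)-2g(0)$ and
$$T(g)=g(0)\,\big(\sup\{h>0:S_g(h)<|g(0)|\}\big)^{1/2}.$$
The law of $\mathbb T=T(G)$ involves no unknown quantity.

**Theorem 2.4.** *For $q\ge0$, $ce^{-Cq^2}\le P(\pm\mathbb T>q)\le Ce^{-cq^2}$. Under (A1) and (A2), in any of Models 1–3, uniformly for $0\le q\le n^{\alpha/(10+2\alpha)}$,*
$$\frac{P(\pm T_n>q)}{P(\pm\mathbb T>q)}=1+O\left(\frac{(q^2+\log n)^{1+\alpha/5}}{n^{\alpha/5}}\right).$$

Finally, apart from the term $\log n$, the error in (2.1) cannot be reduced, even by changing the estimator.

**Theorem 2.5.** *Let $\alpha\in(0,1]$, and consider Model 1, Model 2, or Model 3 with Gaussian errors. There is a constant $x_*$ with the following property. Let $x_*\le x_n\le n^{2\alpha/(25+5\alpha)}$, let $\tilde g_n$ be any estimators of $g_0(t_0)$, and put $\tilde Z_n=(\tilde g_n-g_0(t_0))/(b\lambda_n^2)$. Then, for some fixed $g_0$ satisfying (A1) and (A2),*
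$$\limsup_{n\to\infty}\ \frac{n^{\alpha/5}}{x_n^{(5+\alpha)/2}}\ \sup_{0\le x\le x_n}\left|\frac{P(\tilde Z_n>x)}{P(Z>x)}-1\right|>0 .$$

Taking $x_n$ to be a small multiple of $n^{2\alpha/(25+5\alpha)}$ shows that the range in Theorem 2.3 is optimal. Taking $x_n=x_*$ shows that the power of $n$ in (2.2) is optimal.

## 3. Proofs of the main results

We use the following two theorems, which are proved in Section 5.

**Theorem 3.1.** *Assume (A1). The sample and $W$ can be coupled so that, for every $1\le\ell\le cn^{1/5}$, outside an event of probability at most $Ce^{-c\ell^5}$, the estimator is finite on $J$ and*
$$\|G_n-g_*\|_\ell\le\ell^2,\qquad \|G-g_*\|_\ell\le\ell^2,\qquad\|G_n-G\|_\ell\le\ell^2\Delta_n(\ell).\tag{3.1}$$
*Here $\Delta_n$ is deterministic, and $\Delta_n(\ell_n)\to0$ whenever $1\le\ell_n=o(n^{1/5})$. Under (A2), $\Delta_n(\ell)\le C(\ell n^{-1/5})^\alpha$ whenever $\ell^5\ge\log n$.*

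**Theorem 3.2.** (i) *As $\ell\to\infty$, $G^\ell$ satisfies the LDP in $\mathcal K$ with speed $\ell^5$ and good rate function $I$.*

(ii) *Let $\ell\ge1$ and $\iota\in\{-1,1\}$. Suppose that $\Phi:\mathcal K\to\mathbb R$ satisfies*
$$|\Phi(g_1)-\Phi(g_2)|\le5\|g_1-g_2\|_\ell,\qquad \Phi(g+y)=\Phi(g)+\iota y\quad(y\in\mathbb R).$$
*Then, with absolute constants, for all $x\in\mathbb R$ and $0<s\le c\ell^2$,*
$$P(\Phi(G)>x-s)\le e^{Cs\ell^3}P(\Phi(G)>x)+Ce^{-c\ell^5}.\tag{3.2}$$

Letting $s\to0$ and then $\ell\to\infty$ in (3.2) shows that $Z$ has no atoms.

**Proof of Theorem 2.1.** Fix $A\ge1$ and take $\ell=A\ell_n$ in Theorem 3.1. Then $\|G_n^{\ell_n}-G^{\ell_n}\|_A\le A^2\Delta_n(A\ell_n)\to0$ outside an event of probability $Ce^{-cA^5\ell_n^5}$. As $A$ is arbitrary, the two sequences are exponentially equivalent. The result follows from Theorem 3.2(i) and Theorem 4.2.13 of Dembo and Zeitouni (1998). ∎

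**Proof of Theorem 2.2.** We first show that, for $x>0$,
$$\inf_{\pm g(0)\ge x}I(g)=c_\pm x^{5/2},\qquad\inf_{g'(0+)\ge x}I(g)=c_1x^5.\tag{3.3}$$
Since $I(g^\ell)=\ell^{-5}I(g)$, one value of $x$ suffices in each case.

If $g(0)\ge x$, then $g(t)\ge x+pt$ for some $p$. Completing the square gives
$$I(g)\ge\frac12\int(x+pt-12t^2)_+^2\,dt\ge\frac12\int(x-12t^2)_+^2\,dt=c_+x^{5/2}.$$
Equality holds for $g=\max(g_*,x)$.

For the other two cases, let $a>0$, $k\ge0$ and $Q_{a,k}(t)=(t+k)(a-t)_+^3$ for $t\ge0$. The function $g_*+Q_{a,k}''$ is convex on $[0,\infty)$. On $[0,a]$ it is affine, with intercept $-6a(a-k)$ and slope $18a-6k$. Also,
$$Q_{a,k}'(0)=a^3-3ka^2,\qquad\frac12\int_0^\infty (Q_{a,k}'')^2=a^3\Big(\frac{12}5a^2-6ak+6k^2\Big).$$
Let $Q(t)=Q_{a,k}(t)$ for $t>0$ and $Q(t)=Q_{a',0}(-t)$ for $t<0$. Let $Q''$ be its classical second derivative off zero, and put $g^\dagger=g_*+Q''$. For $g\in\mathcal K$, integration by parts gives
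$$\int gQ''=\int_{t\ne0}Q\,dg'+Q(0+)g'(0+)-\{Q'(0+)-Q'(0-)\}g(0).\tag{3.4}$$
The first term on the right is nonnegative, and it vanishes for $g^\dagger$.

Take $a=a'=1$ and $k=0$. Then $g^\dagger\in\mathcal K$, $g^\dagger(0)=-6$ and $I(g^\dagger)=24/5$. If $g(0)\le-6$, then (3.4) gives $\int(g-g^\dagger)(g^\dagger-g_*)\ge0$, and hence $I(g)\ge I(g^\dagger)$. This yields the constant $(24/5)6^{-5/2}=c_-$.

Next take $a=1$, $k=2\sqrt3-3$ and $a'=\sqrt3-1$. Both $g^\dagger$ and $Q'$ are then continuous at zero, and $g^\dagger\in\mathcal K$. We have $(g^\dagger)'(0+)=12\sqrt3\,a'$ and $I(g^\dagger)=18a'^3/5$. By (3.4) again, $g^\dagger$ minimizes $I$ subject to $g'(0+)\ge12\sqrt3\,a'$. This yields the constant $(18a'^3/5)(12\sqrt3\,a')^{-5}=c_1$ and proves (3.3).

The assertions on $Z$ and $Z_n$ now follow from Theorems 3.2(i) and 2.1 with $\ell=\sqrt x$.

For the slope, take $\ell=x$. In $\mathcal K$, the set $\{g'(0+)\ge1\}$ is closed and $\{g'(0-)>1\}$ is open. The maps $g\mapsto g_*+(g-g_*)(\cdot+y)$ preserve $\mathcal K$ and $I$. Applying them with $y\downarrow0$ to the minimizer for a slope slightly above one shows that the two sets have the same infimum. Reflection gives the other tail.

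For the minimizer, use
$$\{g'((-1)-)>0\}\subset\{\operatorname{argmin}g<-1\}\subset\{g'((-1)+)\ge0\}.$$
The map with $y=-1$ carries the outer sets to $\{g'(0-)>24\}$ and $\{g'(0+)\ge24\}$. ∎

**Proof of Theorem 2.3.** Let $\log n\le\ell^5=O(n^{\alpha/(5+\alpha)})$, and let $\Phi$ be as in Theorem 3.2(ii). Suppose that a random variable $V_n$ satisfies
$$|V_n-\Phi(G)|\le s:=C\ell^{2+\alpha}n^{-\alpha/5}\tag{3.5}$$
outside an event of probability $Ce^{-c\ell^5}$. Up to this probability, $P(V_n>x)$ lies between $P(\Phi(G)>x+s)$ and $P(\Phi(G)>x-s)$. Since $s\ell^3$ is bounded, (3.2) at $x$ and at $x+s$ gives
$$|P(V_n>x)-P(\Phi(G)>x)|\le C\ell^{5+\alpha}n^{-\alpha/5}P(\Phi(G)>x)+Ce^{-c\ell^5}.\tag{3.6}$$
The constant $c$ does not depend on the implied constant in the upper bound on $\ell$.

By Theorem 3.1, this applies to $\Phi(g)=\pm g(0)$ and $V_n=\pm Z_n$. Theorem 2.2(i) gives $P(\pm Z>x)\ge ce^{-Cx^{5/2}}$ for $x\ge0$. Taking $\ell^5=A(x^{5/2}+\log n)$ with $A$ large proves (2.1). Taking $\ell^5=A\log n$ proves (2.2). ∎

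**Proof of Theorem 2.4.** Define
$$U_g(q)=\inf_{h>0}\max\Big\{S_g(h),\frac q{\sqrt h}\Big\},\qquad U_n(q)=\inf_{h>0}\max\Big\{S_n(h),\frac{q\hat\sigma_n}{\sqrt{nh}}\Big\}.$$
For $q\ge0$, the definitions give
$$\pm T(g)>q\iff\pm g(0)>U_g(q),\qquad\pm T_n>q\iff\pm(\hat g_n(t_0)-g_0(t_0))>U_n(q).\tag{3.7}$$

We have $T(g^\ell)=\ell^{-5/2}T(g)$. Each set $\{\pm T(g)>1\}$ is open by (3.7), and contains a rescaled minimizer from (3.3). Theorem 3.2(i) therefore gives the lower bound on the tails of $\mathbb T$. If $\|g-g_*\|_\ell\le\ell^2$, then
$$20\ell^2\le S_g(\ell)\le28\ell^2,\tag{3.8}$$
so $|T(g)|\le\ell^{5/2}$. With (3.1), this gives the upper bound.

Now take $\ell^5=A(q^2+\log n)$ with $A$ large. Outside an event of probability $Ce^{-c\ell^5}$,
$$|\hat\sigma_n/\sigma_0-1|\le C\ell n^{-1/5}.\tag{3.9}$$
In Models 1 and 2 this follows from (3.1). In Model 3, $g_0$ has bounded variation, so removing it changes $\hat\sigma_n$ by $O(n^{-1/2})$. Truncate the errors at $C\ell^5=O(n^{1/6})$, and split the sum of squared differences by the parity of $i$. Bernstein's inequality bounds the probability of a deviation $n^{-1/5}$ by $Ce^{-cn^{7/15}}$, which proves (3.9).

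The functional
$$\Phi(g)=\pm g(0)-\inf_{0<h\le\ell}\max\{S_g(h),q/\sqrt h\}$$
satisfies the conditions of Theorem 3.2(ii). Under (3.8), restricting to $h\le\ell$ does not change $U_g(q')$ for $q'\le2\ell^{5/2}$, and $U_g(q')\le28\ell^2$. Multiplying $q$ by a factor multiplies $U_g(q)$ by a number between one and that factor. Hence (3.1) and (3.9) give (3.5) for
$$V_n=\{\pm(\hat g_n(t_0)-g_0(t_0))-U_n(q)\}/(b\lambda_n^2).$$
The events $\{\Phi(G)>0\}$ and $\{\pm\mathbb T>q\}$ agree when (3.1) holds. Apply (3.6) with $x=0$, and divide by $P(\pm\mathbb T>q)\ge ce^{-Cq^2}$. ∎

**Proof of Theorem 2.5.** Let $f$ denote the density in Models 1 and 2 and the regression function in Model 3. Start from a parameter that is smooth near $t_0$ and satisfies (A1). We add to $f$ only $C^2$-small functions that have integral zero and are supported near $t_0$. These perturbations stay in the model, and the constants below are uniform over them. They do not depend on the small number $\kappa$ chosen below.

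Fix a smooth $\chi$ supported in $[-1,1]$ with $|\chi|\le1$, $\int\chi=0$, and $\chi=1$ near zero. Put
$$\ell=\sqrt{x_n},\quad\delta=\ell n^{-1/5},\quad\beta_n=\kappa^{2+\alpha}\ell^5\delta^\alpha\le1,\quad\chi_n(t)=(\kappa\delta)^{2+\alpha}\chi\Big(\frac{t-t_0}{\kappa\delta}\Big).$$
Let $f^+=f-\chi_n$ in Model 1 and $f^+=f+\chi_n$ otherwise. A superscript $+$ refers to $f^+$.

Passing to $f^+$ raises $g_0(t_0)$ by at least $c\chi_n(t_0)$, and changes $b$ and $\sigma_0$ by $O(\chi_n(t_0))$. Thus, with $s=c\beta_n/\ell^3$,
$$\{\tilde Z_n^+>x\}\subset B_x:=\{\tilde Z_n>x+s\},\qquad0\le x\le x_n .$$

Write $p(x)=P(Z>x)$. If $x_*$ is large, Theorem 2.2 gives $p(x_n/2)\le e^{-c\ell^5}p(x_n/4)$. Moving across this interval in steps of length $s$, we find $x\in[x_n/4,x_n/2]$ with $p(x+s)\le e^{-c\beta_n}p(x)$.

Put $k=\ell^5/(\sqrt\kappa\,\beta_n)>1$. Then $k\|\chi_n\|_\infty\to0$ and $n\int\chi_n^2\le C\kappa\beta_n^2/\ell^5$. A second-order expansion of the likelihood ratio of each observation gives
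$$\log\|dP^+/dP\|_{L^k(P)}\le Ckn\int\chi_n^2\le C\sqrt\kappa\,\beta_n .$$

Suppose that $P^+(\tilde Z_n^+>x)/p(x)$ and $P(B_x)/p(x+s)$ are both within $\sqrt\kappa\,\beta_n$ of one. Then $P(B_x)\ge e^{-C\ell^5}$, and Hölder's inequality gives
$$(1-\sqrt\kappa\,\beta_n)p(x)\le P^+(B_x)\le P(B_x)^{1-1/k}e^{C\sqrt\kappa\beta_n}\le p(x)e^{(C\sqrt\kappa-c)\beta_n}.$$
This is impossible for small $\kappa$. So for every large $n$, one of $f$ and $f^+$ has relative error greater than $\sqrt\kappa\,\beta_n$ at a point of $[x_n/4,3x_n/4]$.

For fixed $n$, this strict inequality persists under sufficiently small $C^2$ perturbations. Indeed, we may keep the event fixed and adjust $x$, because $p$ is continuous and the law of the sample is continuous in total variation. Choose $n_1<n_2<\cdots$ increasing fast enough, and at stage $j$ either apply the perturbation $\chi_{n_j}$ or omit it, so that the inequality holds at $n_j$. It then holds at every $n_j$ for the limiting parameter. The functions $\chi_{n_j}''$ have disjoint supports and are bounded by $C|t-t_0|^\alpha$, so this parameter satisfies (A1) and (A2). ∎

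## 4. Applications

### 4.1. Hypothesis testing

To test $H_0:g_0(t_0)=y_0$, reject when $|\hat g_n(t_0)-y_0|>U_n(q)$. Under (A1) and (A2), Theorem 2.4 and (3.7) show that the probability of type I error is $P(|\mathbb T|>q)(1+o(1))$.

**Theorem 4.1.** *Fix $q>0$. If (A1) holds and $g_0(t_0)\ne y_0$, then in any of Models 1–3 the probability of type II error is at most $Ce^{-cn}$.*

**Proof.** Apply Theorem 3.1 with $\ell=\delta/\lambda_n$ for a small fixed $\delta$. Outside an event of probability $Ce^{-cn}$, we have $|\hat g_n(t_0)-g_0(t_0)|\le b\delta^2$ and $S_n(\delta)\le28b\delta^2$.

Outside such an event we also have $\hat\sigma_n\le\delta\sqrt n$. This is immediate in Models 1 and 2. In Model 3 it follows from $\hat\sigma_n^2\le C+Cn^{-1}\max_i|\varepsilon_i|\sum_i|\varepsilon_i|$.

Thus $U_n(q)\le\max(28b\delta^2,q\sqrt\delta)$, and the test rejects if $\delta$ is small enough. ∎

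### 4.2. Pointwise confidence intervals

Inverting the test gives the interval $\hat g_n(t_0)\pm U_n(q)$. Let $\pi_n=P(|\mathbb T|>q_n)$ be its nominal error probability. Under (A1) and (A2), Theorem 2.4 shows that the true error probability is $\pi_n(1+o(1))$ whenever
$$\log(1/\pi_n)=o(n^{\alpha/(5+\alpha)}).$$
By (3.1) and (3.8), the length is then $O_P(((1+q_n^2)/n)^{2/5})$. The interval does not use $\alpha$. The quantiles of $\mathbb T$ have to be tabulated once by simulation, which we have not done here.

## 5. Proofs of Theorems 3.1 and 3.2

Section 5.1 proves the maximum principle and a stability estimate for convex fits. Section 5.2 gives the a priori bounds that this estimate requires. Section 5.3 puts the three estimators in the required form, and Sections 5.4 and 5.5 complete the proofs.

### 5.1. A maximum principle

A *dual function* of a convex function $g$ is a locally Lipschitz function $D\ge0$ such that $g$ is affine on every open interval where $D>0$. For example, $\mathbb H-\mathbb Y$ is a dual function of $G$.

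Let $g_1,g_2$ have dual functions $D_1,D_2$, and put $w=g_1-g_2$ and $u=D_1-D_2$. Suppose that, almost everywhere,
$$u'(t)=\text{const}+\int_0^t(w-\rho)\,ds-R(t).\tag{5.1}$$
The functions $\rho$ and $R$ are the smooth and rough parts of the discrepancy between the two data sets.

**Lemma 5.1.** *On $A=[t-3d,t+3d]$, suppose that $|\rho|\le\bar\rho$, that $|R|\le\eta$, and that $w$ is $\Lambda$-Lipschitz. Suppose that $u$ has a zero in every closed subinterval of $A$ of length $d$. Then, for $0<\epsilon\le d$,*
$$|w(t)|\le\frac12\sup_A|w|+\frac32\bar\rho+\Lambda\epsilon+\frac{3\eta}\epsilon .$$

**Proof.** By exchanging the indices, it suffices to bound $w(t)$ from above. On an interval where $u>0$, the function $g_1$ is affine, so $w$ is concave. Likewise, $w$ is convex on an interval where $u<0$.

Hence there is $t'$ with $|t'-t|\le d$, $u(t')\ge0$ and $w(t')\ge w(t)$. If $u(t)\ge0$, take $t'=t$. Otherwise take a suitable endpoint of the component of $\{u<0\}$ containing $t$.

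Write $u'(s)=p+\int_{t'}^s(w-\rho)-R(s)$. After a reflection about $t'$, we may assume $p\ge0$. Put $k=\bar\rho+2\eta/\epsilon$. For $\epsilon\le h\le2d$,
$$u(t'+h)\ge\int_0^h(h-s)w(t'+s)\,ds-\frac{kh^2}2 .\tag{5.2}$$

Put $m=w(t)-\Lambda\epsilon$. If $m\le k$, we are done, so assume $m>k$. Since $w\ge m$ on $[t',t'+\epsilon]$, (5.2) gives $u(t'+\epsilon)>0$. Let $t'+h$ be the next zero of $u$, so that $h\le2d$, and put $m'=\min\{m,w(t'+h)\}$.

The affine function that equals $m$ at $t'$ and $m'$ at $t'+h$ lies below $w$ on $[t',t'+\epsilon]$. By concavity it also lies below $w$ on $[t'+\epsilon,t'+h]$. Substituting it in (5.2) yields
$$\tfrac23m+\tfrac13m'\le k .$$
As $m>k$, we must have $m'=w(t'+h)$. Therefore $m\le\frac12\sup_A|w|+\frac32k$. ∎

Call a pair $(g,D)$ *regular at radius $r$* if $\|g-g_*\|_r\le r^2$, $\|g'-g_*'\|_r\le2r$, and $D$ has a zero in every closed subinterval of $[-r,r]$ of length $r/20$.

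**Proposition 5.1.** *Let $r_j=(6/5)^j\ell$. Suppose that (5.1) holds and both pairs are regular at $r_1,\dots,r_m$. Then, with an absolute constant $C$,*
$$\|g_1-g_2\|_\ell\le\sum_{j=1}^m2^{-j}\Big(3\|\rho\|_{r_j}+C\sqrt{r_j\|R\|_{r_j}}\Big)+\frac{2\ell^3}{r_m}.$$

**Proof.** We have $u\le0$ at zeros of $D_1$ and $u\ge0$ at zeros of $D_2$. So Lemma 5.1 applies at every $|t|\le r_{j-1}$, with $d=r_j/20$ and $\Lambda=4r_j$. Choose $\epsilon=(\|R\|_{r_j}/r_j)^{1/2}$, letting $\epsilon\downarrow0$ if this is zero. Then
$$\|w\|_{r_{j-1}}\le\tfrac12\|w\|_{r_j}+\tfrac32\|\rho\|_{r_j}+C\sqrt{r_j\|R\|_{r_j}}.$$
If $\epsilon>d$, the same inequality follows from $\|w\|_{r_j}\le2r_j^2$. Now iterate. Since $(6/5)^3<2$, we have $2^{-m}\|w\|_{r_m}\le2\ell^3/r_m$. ∎

### 5.2. A priori bounds

The next lemma is a deterministic form of the knot estimates of Mammen (1991) and Groeneboom, Jongbloed and Wellner (2001b). Let $N\le\infty$, and let $g$ have a dual function $D$ on $[-N,N]$. Let $\gamma(0)=\gamma'(0)=0$ and $23\le\gamma''\le25$, and put $v=g-\gamma$. Suppose that
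$$D'=E-M,\qquad dE=e\,d\mu,\qquad\operatorname{sgn}e=\operatorname{sgn}v,\qquad|e|\ge\tfrac12\min(|v|,N^2).\tag{5.3}$$
Here $M$ has one-sided limits everywhere. The measure $\mu$ is either Lebesgue measure, said to have mesh zero, or a measure on an equally spaced grid with masses equal to the mesh.

**Lemma 5.2.** *There is an absolute constant $\epsilon_0>0$ with the following property. Suppose that (5.3) holds, that the mesh is at most $\epsilon_0\ell$, and that $|M(t)|\le\epsilon_0(\ell\vee|t|)^3$. Suppose that $D$ has zeros in both $(-N,-N/2)$ and $(N/2,N)$, or arbitrarily far out on both sides if $N=\infty$. Then $(g,D)$ is regular at every finite radius $r\in[\ell,N/4]$.*

**Proof.** At an interior zero $\tau$ of $D$, nonnegativity gives
$$E(\tau-)\le M(\tau-),\qquad E(\tau+)\ge M(\tau+).\tag{5.4}$$

*Step 1.* Let $(\tau_1,\tau_2)$ be a component of $\{D>0\}$ whose endpoints are interior zeros. Let $m$ bound $|M|$ and its one-sided limits on $[\tau_1,\tau_2]$. We claim that
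$$\int_{\tau_1}^{\tau_2}|E|\le3m(\tau_2-\tau_1).\tag{5.5}$$
On this interval $v$ is concave. Hence $E$ is first nonincreasing, then nondecreasing and then nonincreasing, where some stretches may be empty. By (5.4), $E\le m$ on the first stretch and $E\ge-m$ on the last. So there is $\tau$ with $E\le m$ on $(\tau_1,\tau)$ and $E\ge-m$ on $(\tau,\tau_2)$.

Since $D(\tau)\ge0$, we have $\int_{\tau_1}^\tau E\ge-m(\tau-\tau_1)$ and $\int_\tau^{\tau_2}E\le m(\tau_2-\tau)$. Now use $|E|\le2m-E$ on the left part and $|E|\le2m+E$ on the right part to get (5.5).

*Step 2.* Suppose that $g$ is affine on an interval $A\subset[-N,N]$ whose length $L$ is at least 64 times the mesh. We claim that
$$\int_A|E|\ge cL^4.\tag{5.6}$$
Since $v''\le-23$, we have $|v'|\ge23L/4$ on one of the outer quarters of $A$. On one of the outer quarters of that quarter, $v$ has constant sign and $|v|\ge L^2/4$. For $t$ in the first half of this last interval, $|E(t+L/32)-E(t)|\ge L^3/512$. Integration gives (5.6).

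*Step 3.* Put $d=r/200$. Suppose that a closed subinterval of $[-2r,2r]$ of length $d$ contains no zero of $D$. Its component has length $L\ge d$ and lies in $[-401L,401L]$. Then (5.5) and (5.6) give $cL^4\le3\epsilon_0(401L)^3L$, which is false for small $\epsilon_0$.

*Step 4.* Every closed subinterval of $[-2r,2r]$ of length $3d$ therefore contains zeros $\tau<\tau'$ with $\tau'-\tau\ge d$. If $v>d^2$ throughout $[\tau,\tau']$, then (5.4) gives
$$d^3/4\le E(\tau'-)-E(\tau+)\le16\epsilon_0r^3,$$
which is false for small $\epsilon_0$. Using $E(\tau'+)-E(\tau-)$ excludes $v<-d^2$ in the same way. So every such subinterval contains a point where $|v|\le d^2$.

Let $|t|\le3r/2$, and choose such points in $[t,t+3d]$ and $[t+4d,t+7d]$. Since $v''\ge-25$ as a measure, the chord between them shows that $v'(t+)\le2d+175d$. Similarly, $v'(t-)\ge-177d$. Thus $\|v'\|_r\le r$ and $\|v\|_r\le532d^2\le r^2/2$. As $|\gamma''-g_*''|\le1$, the pair is regular at $r$. ∎

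### 5.3. The three estimators

From now on, translate so that $t_0=0$, and write $\lambda=\lambda_n$ and $N=\delta_0/\lambda$. Define $\gamma_n$ by the formula for $G_n$ with $g_0$ in place of $\hat g_n$, and put $v_n=G_n-\gamma_n$. For small $\delta_0$, we have $23\le\gamma_n''\le25$ on $[-N,N]$.

Let $\mathbb F_n$, $\hat F_n$ and $F_0$ be the empirical, fitted and true distribution functions, and let $t_i$ be the design points. Define $D^\circ$ and $M^\circ$ as follows.

| Model | $D^\circ(t)$ | $M^\circ(t)$ |
|---|---|---|
| 1 | $f_0(0)^{-1}\int_{-\infty}^t(\mathbb F_n-\hat F_n)$ | $(F_0-\mathbb F_n)(t)/f_0(0)$ |
| 2 | $\int_{-\infty}^t(\hat F_n-\mathbb F_n)$ | $(\mathbb F_n-F_0)(t)$ |
| 3 | $n^{-1}\sum_i(t-t_i)_+(\hat g_n(t_i)-Y_i)$ | $n^{-1}\sum_{t_i\le t}\varepsilon_i$ |

In each model $\hat g_n$ is piecewise linear, $D^\circ\ge0$ on its domain, and $D^\circ=0$ at its kinks. See Dümbgen and Rufibach (2009, Theorem 2.4) and Groeneboom, Jongbloed and Wellner (2001b, Lemmas 2.2 and 2.6). In Model 3, $D^\circ$ also vanishes outside $(t_1,t_n)$.

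Put
$$D_n(t)=\frac{D^\circ(\lambda t)}{b\lambda^4},\qquad M_n(t)=\frac{M^\circ(\lambda t)-M^\circ(0)}{b\lambda^3}.$$
If $\hat g_n$ is finite on $J$, then $D_n$ is a dual function of $G_n$ on $[-N,N]$, and (5.3) holds with $M=M_n$, $\mu=\mu_n$ and $e=\theta_nv_n$. The measure $\mu_n$ is Lebesgue measure in Models 1 and 2, and has mesh $1/(n\lambda)$ in Model 3. In Models 2 and 3, $\theta_n=1$. In Model 1,
$$\theta_n(t)=\frac{f_0(\lambda t)}{f_0(0)}\cdot\frac{1-e^{-y}}y,\qquad y=b\lambda^2v_n(t).$$
The lower bound on $|e|$ holds for small $\delta_0$, because $1-e^{-y}$ is increasing and has derivative one at zero.

**Lemma 5.3.** *Assume (A1), and let $\delta_0$ be small.*

(i) *Outside an event of probability $Ce^{-cn}$, the estimator is finite on $J$, and $D_n$ has zeros in both $(-N,-N/2)$ and $(N/2,N)$.*

(ii) *There is a coupling with a two-sided Wiener process $W$ such that, on $[-N,N]$,*
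$$M_n(t)=\int_0^t\varsigma\,dW+\int_0^t\xi\,ds+R_n(t).$$
*Here $\varsigma(t)=(f_0(\lambda t)/f_0(0))^{1/2}$ in Models 1 and 2, and $\varsigma=1$ in Model 3. Moreover, for $z\ge0$,*
$$|\xi(t)|\le C\lambda\|W\|_{2|t|},\qquad P\big(\|R_n\|_N>C\lambda^2(z+\log n)\big)\le Ce^{-z}.$$

**Proof.** (i) If $D_n$ has no zero in $(N/2,N)$, then $\hat g_n$ is affine on $(\delta_0/2,\delta_0)$. The other side is treated in the same way.

In Model 1, we use Theorem 2.15 of Dümbgen, Samworth and Schuhmacher (2011): convergence in the 1-Wasserstein distance implies convergence of the log-concave projections, locally uniformly inside the support. Since $g_0$ is strictly convex on $J$, the conclusion holds when $\int|\mathbb F_n-F_0|$ is below a fixed positive number. For any $A>0$,
$$\int|\mathbb F_n-F_0|\le2A\|\mathbb F_n-F_0\|_\infty+\int(|x|-A)_+\,d(\mathbb F_n+F_0).$$
Take $A$ large. As $f_0$ has an exponential moment, the Dvoretzky–Kiefer–Wolfowitz (DKW) and Chernoff inequalities give the claim.

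In Model 2, $\|\hat F_n-F_0\|_\infty\le2\|\mathbb F_n-F_0\|_\infty$ by Dümbgen, Rufibach and Wellner (2007). On $(\delta_0/2,\delta_0)$, the function $F_0$ has positive uniform distance from the quadratic polynomials. The DKW inequality gives the claim.

In Model 3, a component of $\{D_n>0\}$ containing $(N/2,N)$ has length at most $1/\lambda$. The proof of (5.5) used only the concavity of $v$ and the sign of $e$, so it applies to the rescaled fit on the whole design interval. Together with (5.6) on $(N/2,N)$, it gives $\|M^\circ\|_\infty\ge c$. This event has probability at most $Ce^{-cn}$.

(ii) We use the theorems of Komlós, Major and Tusnády (1975, 1976). They approximate the partial sums of the errors by a Wiener process with variance $\sigma_0^2$, and $n(\mathbb F_n-F_0)$ by $\sqrt n\,B(F_0)$ for a Brownian bridge $B$. In both cases the uniform error exceeds $C(z+\log n)$ with probability at most $Ce^{-z}$. Since $1/(n\lambda^3)\asymp\lambda^2$, this proves the claim in Model 3 with $\xi=0$.

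In Models 1 and 2, we replace the bridge by its innovation process [cf. Khmaladze (1981)], built outward from $p_0=F_0(0)$. For small $p\ge0$, put
$$B_+(p)=B(p_0+p)-B(p_0),\qquad B_-(p)=B(p_0)-B(p_0-p),\qquad\zeta(p)=\frac{B_+(p)+B_-(p)}{1-2p}.$$
A covariance computation shows that $B_+-B_-$ is a Wiener process at time $2p$, and that $B_++B_-$ is an independent Brownian bridge at time $2p$. Hence $B_\pm(p)+\int_0^p\zeta$ are independent Wiener processes. They form a two-sided Wiener process $\tilde W$ with
$$B(p_0+p)-B(p_0)=\tilde W(p)-\int_0^p\zeta(|s|)\,ds$$
for small $p$ of either sign. Gronwall's inequality gives $|\zeta(p)|\le C\|\tilde W\|_p$.

On $[-2\delta_0,2\delta_0]$, write $\tilde W(F_0(t)-p_0)=\int_0^t\sqrt{f_0}\,dW^\circ$ for a Wiener process $W^\circ$, and extend $W^\circ$ independently beyond this interval. For small $\delta_0$, $f_0$ varies there by a factor less than two. Integration by parts then gives $\|\tilde W\|_{|F_0(t)-p_0|}\le C\|W^\circ\|_{2|t|}$ on $J$. The claim follows with $W(t)=\lambda^{-1/2}W^\circ(\lambda t)$, after a change of sign in Model 1. ∎

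### 5.4. Proof of Theorem 3.1

Put $D=\mathbb H-\mathbb Y$, so that
$$D'(t)=\text{const}+\int_0^t(G-g_*)\,ds-W(t).$$
The function $D$ has zeros arbitrarily far out on both sides. Otherwise $G$ would be affine on a half-line, and $D(t)\sim-t^4$ there.

For a small constant $\epsilon_1>0$, let
$$\Omega_\ell=\{|W(t)|\le\epsilon_1(\ell\vee|t|)^3\text{ for all }t\}.$$
The reflection principle on dyadic intervals gives $P(\Omega_\ell^c)\le Ce^{-c\ell^5}$ for $\ell\ge1$. We work on $\Omega_\ell$, intersected with the event in Lemma 5.3(i) and with $\{\|R_n\|_N\le C\lambda^2(\ell^5+\log n)\}$.

Integration by parts gives $|M_n(t)|\le C\|W\|_{2|t|}+\|R_n\|_N$. So if $\epsilon_1$ and $\ell n^{-1/5}$ are small, Lemma 5.2 applies to both $(G_n,D_n)$ and $(G,D)$. Both pairs are regular at every $r\in[\ell,N/4]$, which proves the first two bounds in (3.1).

For such $r$, we have $\|v_n\|_r\le Cr^2$ and $\|\theta_n-1\|_r\le C\lambda r$. The oscillation of $D_n'$ on $[-r,r]$ is at most $Cr^3$, and $D_n$ has at least two zeros there. Hence
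$$\|D_n'\|_r\le Cr^3,\qquad\|D_n\|_r\le Cr^4 .$$

Put $a=1/\varsigma$. Then $a(0)=1$, $|a'|\le C\lambda$ and $|a''|\le C\lambda^2$. Since $a>0$, the function $aD_n$ is also a dual function of $G_n$, and this choice removes the varying noise level. By the product rule, (5.1) holds for $u=aD_n-D$ and $w=G_n-G$, with
$$\rho=(\gamma_n-g_*)+(1-a\theta_n)v_n+a\xi-2a'D_n'-a''D_n,$$
$$R(t)=\int_0^ta\,dR_n-\int_0^tv_n\,(d\mu_n-ds).$$
The first integral is defined by parts. The second occurs only in Model 3, where $a=\theta_n=1$. On $[-r,r]$ it is at most $Cr^2/(n\lambda)\le C\lambda^2$, because $v_n$ has total variation $O(r^2)$ there.

Let $\omega(\delta)=\sup_{|t|\le\delta\wedge\delta_0}|g_0''(t)-g_0''(0)|$. The preceding bounds give
$$\|\rho\|_r\le Cr^2\{\omega(\lambda r)+\lambda r\},\qquad\|R\|_r\le C\lambda^2(\ell^5+\log n).$$
Apply Proposition 5.1 with the largest $m$ for which $r_m\le N/4$. We obtain the last bound in (3.1), with
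$$\Delta_n(\ell)=C\sum_{j\ge1}\Big(\frac{18}{25}\Big)^j\omega\big((6/5)^j\lambda\ell\big)+C\lambda\ell\Big(1+\frac{\log n}{\ell^5}\Big)^{1/2}.$$
If $1\le\ell_n=o(n^{1/5})$, this tends to zero by dominated convergence. Under (A2), the sum is $O((\lambda\ell)^\alpha)$, since $(18/25)(6/5)<1$. ∎

### 5.5. Proof of Theorem 3.2

(i) Let $\mathcal C$ be the Banach space of continuous functions $M$ on $\mathbb R$ with $M(0)=0$ and $M(t)=o(|t|)$ at infinity, normed by $\|M\|=\sup_t|M(t)|/(1+|t|)$. A *solution for $M$* is a function $g\in\mathcal K$ having a dual function $D$ with
$$D'(t)=\text{const}+\int_0^t(g-g_*)\,ds-M(t).$$
As in Section 5.4, $D$ has zeros arbitrarily far out on both sides.

By Lemma 5.2, all solutions with $\|M\|\le A$ are regular at all radii $r\ge r(A)$, for some $r(A)\ge1$. For two such solutions, Proposition 5.1 with $\rho=0$ and $m\to\infty$ gives
$$\|g_1-g_2\|_r\le Cr\|M_1-M_2\|^{1/2},\qquad r\ge r(A).\tag{5.7}$$

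The set of $M$ that have a solution is closed. Indeed, if $M_k\to M$, then the solutions $g_k$ converge to some $g$ by (5.7). Each $D_k$ vanishes with its derivative at a point of a fixed compact interval, so a subsequence converges locally in $C^1$ to some $D\ge0$. If $D>0$ on a compact interval, then $g_k$ is eventually affine there, and so is $g$.

This closed set has full Wiener measure, by the existence of the invelope, so it is all of $\mathcal C$. Thus the solution defines a continuous map $\Psi:\mathcal C\to\mathcal K$. By scaling, $G^\ell$ has the law of $\Psi(\ell^{-5/2}W)$. Schilder's theorem in $\mathcal C$ [Deuschel and Stroock (1989, Theorem 1.3.27)] and the contraction principle give the LDP with good rate function
$$\tilde I(g)=\inf\Big\{\frac12\int h^2:\ \Psi\Big(\int_0^\cdot h\Big)=g\Big\}.$$

If $I(g)<\infty$, take $h=g-g_*$ and $D=0$. This shows that $\tilde I\le I$. Conversely, let $g=\Psi(\int_0^\cdot h)$, and let $\tau<\tau'$ be zeros of $D$. Then $D'$ vanishes at both points, and
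$$\int_\tau^{\tau'}(g-g_*)(g-g_*-h)=\int_\tau^{\tau'}(g-g_*)D''=\int_\tau^{\tau'}D\,dg'-24\int_\tau^{\tau'}D\le0,$$
because $dg'$ does not charge $\{D>0\}$. Apply the Cauchy–Schwarz inequality, and let $\tau\to-\infty$ and $\tau'\to\infty$. We get $\int(g-g_*)^2\le\int h^2$, so $\tilde I=I$.

(ii) Put $h=2\iota s\,1_{[-3\ell,3\ell]}$ and $\tilde G=\Psi(W+\int_0^\cdot h)$. The function $G+2\iota s$ solves the same equation with noise $W(t)+2\iota st$. On $\Omega_\ell$ with $\epsilon_1=\epsilon_0/2$, and for $s\le\epsilon_0\ell^2/4$, Lemma 5.2 shows that both solutions are regular at all radii $r\ge\ell$.

Their discrepancy has $R=0$ and $|\rho|\le2s$, and $\rho$ vanishes on $[-r_6,r_6]$, since $(6/5)^6<3$. Proposition 5.1 gives
$$\|\tilde G-G-2\iota s\|_\ell\le6s\cdot2^{-6}<s/10 .$$
Hence $\Phi(\tilde G)\ge\Phi(G)+s$ on $\Omega_\ell$, and
$$P(\Phi(G)>x-s)\le P(\Phi(\tilde G)>x)+Ce^{-c\ell^5}.$$

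Let $\nu^2=\int h^2=24s^2\ell$. By the Cameron–Martin theorem, the log density of the shifted law with respect to Wiener measure is $N(\nu^2/2,\nu^2)$ under the shifted law. Therefore
$$P(\Phi(\tilde G)>x)\le e^{\nu\ell^{5/2}+\nu^2/2}P(\Phi(G)>x)+e^{-\ell^5/2}.$$
Since $\nu\ell^{5/2}+\nu^2/2\le Cs\ell^3$, this proves (3.2). ∎

## References

Balabdaoui, F., Rufibach, K. and Wellner, J. A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. *Ann. Statist.* **37** 1299–1331.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41** 722–750.

Ciesielski, Z. (1963). Properties of the orthonormal Franklin system. *Studia Math.* **23** 141–157.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

Deng, H., Han, Q. and Sen, B. (2023). Inference for local parameters in convexity constrained models. *J. Amer. Statist. Assoc.* **118** 2721–2735.

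Deuschel, J.-D. and Stroock, D. W. (1989). *Large Deviations*. Academic Press, Boston.

Dümbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. *Bernoulli* **15** 40–68.

Dümbgen, L., Rufibach, K. and Wellner, J. A. (2007). Marshall's lemma for convex density estimation. *IMS Lecture Notes Monogr. Ser.* **55** 101–107.

Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* **39** 702–730.

Dümbgen, L., Wellner, J. A. and Wolff, M. (2016). A law of the iterated logarithm for Grenander's estimator. *Stochastic Process. Appl.* **126** 3854–3864.

Gao, F., Xiong, J. and Zhao, X. (2018). Moderate deviations and nonparametric inference for monotone functions. *Ann. Statist.* **46** 1225–1254.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79–109.

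Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001a). A canonical process for estimation of convex functions: The "invelope" of integrated Brownian motion $+t^4$. *Ann. Statist.* **29** 1620–1652.

Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001b). Estimation of a convex function: Characterizations and asymptotic theory. *Ann. Statist.* **29** 1653–1698.

Han, Q. and Kato, K. (2022). Berry–Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression. *Ann. Appl. Probab.* **32** 1459–1498.

Khmaladze, E. V. (1981). Martingale approach in the theory of goodness-of-fit tests. *Theory Probab. Appl.* **26** 240–257.

Komlós, J., Major, P. and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF. I, II. *Z. Wahrsch. Verw. Gebiete* **32** 111–131; **34** 33–58.

Mammen, E. (1991). Nonparametric regression under qualitative smoothness assumptions. *Ann. Statist.* **19** 741–759.

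Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.

Wang, X. and Shen, J. (2013). Uniform convergence and rate adaptive estimation of convex functions via constrained optimization. *SIAM J. Control Optim.* **51** 2753–2787.
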